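# Lagrange Duality Gaps and a Helly-type Theorem for Arbitrarily Many Reverse Quasiconvex Constraints on a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider upper semicontinuous reverse quasiconvex constraints on a polytope $P$ of dimension $n\ge 2$, and prove two duality theorems whose bounds do not involve the number of constraints.

The first concerns the problem in which the objective and the constraints are averaged over $N$ points of $P$. Suppose that the objective and the other constraints are uniformly Lipschitz, that the reverse constraints have uniformly bounded oscillation, and that a uniform Slater condition holds. Then the Lagrange duality gap is $O(\max_{1\le d\le n}(m_d/N)^{1/d}\ln^5(2N))$, where $m_d$ is the number of $d$-dimensional faces of $P$. Apart from the logarithm, this is the worst-case order for each fixed polytope, and uniformly over simplicial polytopes. On any other compact convex set the worst-case gap does not tend to zero.

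The second is a Helly-type theorem for fixed $P$. If every $k$ reverse constraints have a common solution in $P$, then there is a list of $k^{n+o(1)}$ points of which each constraint excludes a fraction at most $(n-1+o(1))(\ln k)/k$. The constant $n-1$ and the exponent $n$ are best possible.

*2020 Mathematics Subject Classification.* Primary: 90C26; Secondary: 49N15, 52A35, 90C34.

*Key words and phrases.* Reverse quasiconvex constraint, Lagrange duality, Duality gap, Theorem of the alternative.

## 1. Introduction

Many nonconvex problems have a constraint set of the form

$$\{x\in P \mid \forall\, i\in I,\ g_i(x)\le 0,\ \forall\, j\in J,\ h_j(x)\ge 0\}, \tag{1.1}$$

where $P\subset\mathbb R^n$ is a polytope and each $h_j$ is quasiconvex. The inequality $h_j(x)\ge0$ removes a convex set from $P$ and is called a reverse quasiconvex constraint. For the geometry of finitely many such constraints, see [7, 12, 13, 21]. In the case of one constraint, Suzuki [20] wrote the feasible set as a union of convex sets, each cut out by a halfspace, and derived a surrogate duality theorem. The resulting dual problem keeps an outer infimum over the halfspaces. With several constraints, one halfspace must be chosen for each of them.

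The Lagrange dual has no such infimum and is defined for any index sets, but it has a gap. A classical way to understand its value is to average the objective and the constraints over $N$ points. This leaves the dual problem unchanged, and one asks how fast the gap closes as $N$ grows. For $m$ constraints, arguments of Shapley–Folkman type give the order $m/N$, see [3] and the more recent developments [9, 14]. Random sampling gives $\sqrt{(\ln m)/N}$, see [2]. Neither estimate applies to an infinite system.

For convex $h_j$ one can move all the mass of a randomized solution to the vertices of $P$, as in the Edmundson–Madansky inequality [17]. This fails for quasiconvex $h_j$. Uniform laws of large numbers fail too, because convex sets have infinite VC-dimension. To our knowledge, it was not known whether the gap tends to zero at all.

We show that it does, for Lipschitz $f$ and $g_i$ and upper semicontinuous $h_j$, under uniform bounds and a uniform Slater condition. Here $f$ denotes the objective. If $P$ has dimension $n\geq2$ and $m_d$ faces of dimension $d$, the gap is at most a constant times

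$$\max_{1\le d\le n}\Big(\frac{m_d}{N}\Big)^{1/d}\ln^5(2N). \tag{1.2}$$

Up to the logarithm, this is sharp for each fixed $P$, where the rate is $N^{-1/n}$, and it is sharp uniformly over simplicial polytopes. Polytopes are the only compact convex sets on which the worst-case gap tends to zero.

The main step is a discretization theorem. For each probability measure $\nu$ on $P$, there are $N$ points of $P$ whose empirical measure $\alpha$ satisfies

$$\alpha(K)\le\nu(K)+\varepsilon\quad\text{for every Borel convex set } K, \tag{1.3}$$

with $\varepsilon$ of the order (1.2). The closest earlier result is due to Bukh and Nivasch [6]. They obtained the opposite inequality $\alpha(K)\ge\nu(K)-\varepsilon$ with a number of points depending only on $n$ and $\varepsilon$, and observed that both inequalities cannot be required together. Their inequality is the one suited to ordinary quasiconvex constraints. Inequality (1.3) behaves differently: the points may have to leave the convex hull of the support of $\nu$, and their number depends on the faces of $P$.

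We also prove a theorem of the alternative for the system $\{h_j(x)\ge0\mid j\in J\}$ itself. Either $k$ constraints are already inconsistent on $P$, or there is a list of $k^{n+o(1)}$ points of which each constraint excludes a fraction at most $(n-1+o(1))(\ln k)/k$. The constant $n-1$ and the exponent $n$ cannot be lowered. Fractions of order $(\ln k)/k$ are known for set systems of bounded VC-dimension [5, 11], a hypothesis that is absent here. For the transposed problem of piercing convex sets by points, see [1, 4, 19].

Section 2 collects notation and known results. Section 3 treats finite systems of reverse constraints, and Section 4 proves (1.3). The duality gap is estimated in Section 5, and the theorem of the alternative is proved in Section 6.

## 2. Preliminaries

We write $\operatorname{cl}A$, $\operatorname{co}A$, $\operatorname{aff}A$ and $\operatorname{ri}A$ for the closure, convex hull, affine hull and relative interior of $A$, and put $[k]=\{1,\dots,k\}$. Throughout, $n\ge2$, $P\subset\mathbb R^n$ is an $n$-dimensional polytope, and $m_d$ is the number of its $d$-dimensional faces. Thus $m_n=1$ and $m_0\le m_1$. For positive integers $k$ and $N$, let

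$$\Phi(k)=2\sum_{d=0}^n m_dk^d,\qquad \rho(N)=\max_{1\le d\le n}\Big(\frac{m_d}{N}\Big)^{1/d}.$$

The letters $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line.

A function $h$ is quasiconvex if all the sets $L(h,<,t)=\{x\mid h(x)<t\}$ are convex. It is upper semicontinuous (usc) if they are open in its domain. The oscillation of $h$ is $\operatorname{osc}h=\sup h-\inf h$. If $K\subset\mathbb R^n$ is open and convex and $x\notin K$, then there is $v\neq0$ such that

$$K\cap\{z\mid\langle v,z-x\rangle\ge0\}=\emptyset. \tag{2.1}$$

This is the form in which we use the linear characterization of [20].

Each ordered basis of linear functions defines a lexicographic order $\prec$ on $\mathbb R^n$. The sets $\{z\mid z\prec x\}$ are convex, and every nonempty compact set has a least and a greatest element. An extreme point of a compact convex set is its least element in some lexicographic order. This follows by taking a supporting hyperplane and using induction on the dimension.

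The following results are known.

**Theorem 2.1.** [18] (Helly) *A finite family of convex subsets of a $d$-dimensional affine space has a common point if every subfamily with at most $d+1$ members has one.*

**Theorem 2.2.** [10] *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space and $Y$ a nonempty convex set. If $u\colon X\times Y\to\mathbb R$ is lower semicontinuous and convex in $x$ and concave in $y$, then $\min_x\sup_yu=\sup_y\min_xu$.*

The VC-dimension of a family $\mathcal R$ of sets is the largest size of a set $S$ all of whose subsets are traces $R\cap S$ with $R\in\mathcal R$.

**Theorem 2.3.** [11, 18, 22] *Let $\mathcal R$ be a family of subsets of a finite set $X$, and let $v\geq1$ be an integer.*

(i) *If every member of $\mathcal R$ has the form $\{u\ge0\}$, with $u$ in a fixed space of functions of dimension at most $v$, then $\mathcal R$ has VC-dimension at most $v$. The same holds for the form $\{u<0\}$.*

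(ii) *If the VC-dimension is at most $v$, then $\mathcal R$ has at most $(s+1)^v$ traces on a set of $s$ elements.*

(iii) *If the VC-dimension is at most $v$, then for each probability measure on $X$ and $0<\delta\le1/2$, some set of at most $C_v\delta^{-1}\ln\delta^{-1}$ elements meets every member of measure at least $\delta$. Here $C_v$ depends only on $v$.*

We also need a version of the symmetrization inequality of [22].

**Lemma 2.4.** *Let $\xi_1,\dots,\xi_M$ be independent and identically distributed in a finite set. Let $\mathcal R$ be a nonempty family of subsets, each of probability at most $p$, with at most $\Pi$ traces on any set of at most $2M$ elements. Then*

$$\mathbb E\max_{R\in\mathcal R}\#\{t\mid\xi_t\in R\}\le3Mp+2\ln\Pi.$$

*Proof.* Let $(\xi'_t)$ be an independent copy of $(\xi_t)$, and put $Z_R=\sum_t(1_R(\xi_t)-3\cdot1_R(\xi_t'))$. By Jensen's inequality, the left side is at most $3Mp+\mathbb E\max_RZ_R$. Exchanging $\xi_t$ and $\xi'_t$ with probability $1/2$, independently for each $t$, does not change the joint distribution. Since $(e^{1/2}+e^{-3/2})/2<1$, the mean of $e^{Z_R/2}$ over the exchanges is at most $1$ for each trace. Hence $\mathbb E\max_Re^{Z_R/2}\le\Pi$, and Jensen's inequality gives the claim. □

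## 3. Finite systems of reverse quasiconvex constraints

This section approximates the sets removed by reverse constraints, first from inside and then from outside.

Let $K_1,\dots,K_k$ be open convex subsets of $\mathbb R^n$. For $E\subset[k]$, put $A_E=P\setminus\bigcup_{i\in E}K_i$. A *basis* is a pair $(G,B)$, where $G$ is a nonempty face of $P$, $B\subset[k]$ and $|B|\le\dim G$. There are at most $\sum_dm_d(k^d+1)\le\Phi(k)$ bases. Given a lexicographic order, the *basic point* of $(G,B)$ is the greatest element of $G\cap\bigcap_{i\in B}\operatorname{cl}K_i$, provided that this set is nonempty.

The first lemma is a nonsmooth form of Ueing's idea of reversing the active constraints [21], see also [7, 12].

**Lemma 3.1.** *If $A_E\ne\emptyset$, then its least element is the basic point of a basis $(G,B)$ with $B\subset E$. In particular, a subfamily that covers all basic points covers $P$.*

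*Proof.* Let $x$ be the least element, $G$ the face with $x\in\operatorname{ri}G$, and $E_0=\{i\in E\mid x\in\operatorname{cl}K_i\}$. For $i\in E_0$, use (2.1) to choose a closed halfspace $H_i$ that misses $K_i$ and has $x$ on its boundary.

Near $x$, the cone $\operatorname{aff}G\cap\bigcap_{i\in E_0}H_i$ lies in $A_E$. Hence this cone misses the convex set $\{z\mid z\prec x\}$. All the $H_i$ contain $x$, so Theorem 2.1 in $\operatorname{aff}G$ gives $B\subset E_0$ with $|B|\le\dim G$ such that $\operatorname{aff}G\cap\bigcap_{i\in B}H_i$ also misses $\{z\mid z\prec x\}$.

If $z\in G\cap\bigcap_{i\in B}\operatorname{cl}K_i$, then $2x-z$ lies in the latter cone. Therefore $2x-z\succeq x$, that is, $z\preceq x$. □

The next theorem replaces each $K_i$ by a polytope without losing any inconsistent subsystem. It uses fewer vertices than the bound $\Phi(k)$ on the number of bases, by a factor of order $k$. This saving is what produces the correct exponents in (1.2).

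**Theorem 3.2.** *There are finite sets $W_i\subset K_i$ with $|W_i|\le2(n+1)\Phi(k)/k$ such that, for every $E\subset[k]$,*

$$P\subset\bigcup_{i\in E}K_i\quad\Longrightarrow\quad P\subset\bigcup_{i\in E}\operatorname{co}W_i.$$

*Proof.* It suffices to replace $K_k$ by the interior of a suitable $\operatorname{co}W_k$ in such a way that every covering subfamily still covers $P$. The other sets are then treated in turn.

Let $A$ be the union of those $A_E$, $E\subset[k-1]$, that are contained in $K_k$. The set $D=\operatorname{co}A$ is a compact subset of $P\cap K_k$, and any open convex set containing $D$ preserves the covering subfamilies. If $D$ is empty, take $W_k=\emptyset$. Otherwise we count its extreme points.

For a face $G$ and $B\subset[k-1]$, put

$$D(G,B)=D\cap G\cap\bigcap_{i\in B}\operatorname{cl}K_i.$$

For each face $G$ of dimension $d\ge1$, fix a linear function $u_G$ that is not constant on $G$. Whenever $|B|\le d-1$ and $D(G,B)\neq\emptyset$, mark one minimizer and one maximizer of $u_G$ on $D(G,B)$. Mark also the vertices of $P$. Since $m_0\le m_1$, the number of marked points is at most

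$$m_0+2\sum_{d=1}^nm_dk^{d-1}\le2\Phi(k)/k.$$

We claim that every extreme point $x$ of $D$ is marked. Choose a lexicographic order in which $x$ is the least element of $D$. The point $x$ belongs to some $A_E\subset A$ with $E\subset[k-1]$, and it is the least element of that set. By Lemma 3.1, there is a basis $(G,B)$ with $B\subset E$ and $D(G,B)=\{x\}$.

Suppose that $x$ is not marked. Then $d=\dim G\ge1$ and $|B|=d$. The set $D'=D\setminus\{x\}$ is convex. Consider the $(d-1)$-dimensional affine space

$$V=\{z\in\operatorname{aff}G\mid u_G(z)=u_G(x)\}.$$

For $i\in B$, the set $D(G,B\setminus\{i\})$ contains $x$, so the segment joining its two marked points meets $V$. This segment lies in $D'$, because its endpoints do. Hence any $d$ of the $d+1$ convex sets

$$D'\cap V,\qquad \operatorname{cl}K_i\cap V\quad(i\in B)$$

have a common point; when the first set is omitted, $x$ is such a point. By Theorem 2.1, all of them have a common point. Since $P\cap\operatorname{aff}G=G$, this point belongs to $D(G,B)\setminus\{x\}$, a contradiction. The claim follows.

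Around each extreme point of $D$, choose a simplex in $K_k$ that contains the point in its interior. Let $W_k$ consist of the vertices of these simplices. Then $D$ lies in the interior of $\operatorname{co}W_k$. □

We now approximate from outside, using only a few of the halfspaces in (2.1).

**Lemma 3.3.** *Let $K$ be open and convex, $\beta$ a finitely supported nonnegative measure on $P\setminus K$, and $q\ge1$. There is an intersection $Q\supset K$ of at most $Cq\ln(8q)$ open halfspaces such that*

$$\beta(\operatorname{co}W)\le\beta(P)/8\qquad\text{whenever } W\subset Q,\ |W|\le q.$$

*Proof.* If $\beta=0$, take $Q=\mathbb R^n$. Otherwise, for each $x$ in the support $X$ of $\beta$, choose a halfspace $H_x=\{z\mid\langle v_x,z-x\rangle\ge0\}$ that misses $K$. By Theorem 2.3(i), the sets $R_w=\{x\in X\mid w\in H_x\}$, $w\in\mathbb R^n$, have VC-dimension at most $n+1$.

By Theorem 2.3(iii), some $X_0\subset X$ with $|X_0|\le Cq\ln(8q)$ meets every $R_w$ with $\beta(R_w)\ge\beta(P)/(8q)$. Put $Q=\mathbb R^n\setminus\bigcup_{x\in X_0}H_x$. Then $\beta(R_w)<\beta(P)/(8q)$ for $w\in Q$. If $x\in X\cap\operatorname{co}W$, then $H_x$ contains a point of $W$. Thus $X\cap\operatorname{co}W\subset\bigcup_{w\in W}R_w$, which proves the estimate. □

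## 4. Discretization of measures

We prove (1.3) by moving mass twice. The first move allows arbitrary convex sets to be replaced by polyhedra with few facets. The second move collects the mass at few points.

Fix an atomless probability space $(\Omega,\Pr)$. A *random point* is a measurable map $\Omega\to P$ with finitely many values. The symbol $\mathbb E$ refers to auxiliary random choices and never to $\Omega$. In Lemmas 4.1–4.3, $J$ is a finite set, $k\ge2n$ is an integer, and

$$\Phi=\Phi(k),\qquad\Lambda=\ln\Phi,\qquad q=2(n+1)\Phi/k,\qquad\eta=4\Lambda/k.$$

Note that $1<\ln k\le\Lambda$. Basic points refer to one fixed lexicographic order.

The first lemma combines Section 3 with random sampling in the manner of Clarkson [8], and with linear programming duality as used by Alon and Kleitman [1].

**Lemma 4.1.** *Let $x$ be a random point. For $j\in J$, let $K_j$ be an open convex set, $S_j$ an event, and $b_j\ge0$. Assume that*

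$$\Pr(S_j\cap\{x\in\operatorname{co}W\})\le b_j\qquad\text{whenever }W\subset K_j,\ |W|\le q.$$

*Then there are finitely many random points $z_\tau$, each a function of $x$ with at most $\Phi$ values, and weights $\pi_\tau\geq 0$ with sum $1$, such that*

$$\sum_\tau\pi_\tau\Pr(S_j\cap\{z_\tau\in K_j\})\le4b_j+\eta\qquad(j\in J).$$

*Proof.* As $z$ ranges over the functions of $x$, the vector $(\Pr(S_j\cap\{z\in K_j\}))_{j\in J}$ takes finitely many values. By Theorem 2.2, it suffices to find, for each probability vector $\mu$ on $J$, one such $z$ with at most $\Phi$ values and

$$\sum_j\mu_j\Pr(S_j\cap\{z\in K_j\})\le4\sum_j\mu_jb_j+\eta. \tag{4.1}$$

Draw $j_1,\dots,j_k$ independently from $\mu$. Let $Y$ be the set of basic points of $K_{j_1},\dots,K_{j_k}$. For a fixed $T\subset J$, put

$$p(y)=\mu\{j\in T\mid y\in K_j\},\qquad s(y)=\#\{i\mid j_i\in T,\ y\in K_{j_i}\}.$$

The basic point $y$ of a basis $(G,B)$ depends only on the draws with $i\in B$. Conditionally on these draws, if $y$ exists, the mean of $e^{-s(y)}$ is at most $(1-p(y)/2)^{k-n}\le e^{-kp(y)/4}$. Summing over the bases, we obtain $\mathbb E\max_{y\in Y}e^{kp(y)/4-s(y)}\le\Phi$. Hence

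$$\mathbb E\max_{y\in Y}\Big(p(y)-\frac4ks(y)\Big)\le\eta. \tag{4.2}$$

Take $W_i\subset K_{j_i}$ from Theorem 3.2. For $\omega\in\Omega$, let $E(\omega)=\{i\mid x(\omega)\notin\operatorname{co}W_i\}$. The sets $\operatorname{co}W_i$ with $i\in E(\omega)$ do not cover $P$, so neither do the corresponding $K_{j_i}$. Let $z(\omega)$ be the least element of $P\setminus\bigcup_{i\in E(\omega)}K_{j_i}$. Then $z$ is a function of $x$, and it takes values in $Y$ by Lemma 3.1. Moreover, $z(\omega)\in K_{j_i}$ implies $x(\omega)\in\operatorname{co}W_i$.

Apply (4.2) with $T=\{j\mid\omega\in S_j\}$ and integrate over $\omega$. This gives

$$\mathbb E\sum_j\mu_j\Pr(S_j\cap\{z\in K_j\})\le\frac4k\,\mathbb E\sum_{i=1}^k\Pr(S_{j_i}\cap\{x\in\operatorname{co}W_i\})+\eta\le4\sum_j\mu_jb_j+\eta.$$

Thus some outcome of the draws satisfies (4.1). □

**Lemma 4.2.** *Let $x$ be a random point and $K_j$, $j\in J$, open convex sets. There are a random point $x'$ and sets $Q_j\supset K_j$, each an intersection of at most $C\Phi\Lambda^2/k$ open halfspaces, such that*

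$$\Pr(x\notin K_j,\ x'\in Q_j)\le C\Lambda^2/k\qquad(j\in J).$$

*Proof.* Starting from $x_0=x$ and $Q_{j,0}=\mathbb R^n$, we construct random points $x_t$ and open polyhedra $Q_{j,t}\supset K_j$. Put

$$S_{j,t}=\{x_0\notin K_j,\dots,x_t\notin K_j\},\qquad a_{j,t}=\Pr(S_{j,t}\cap\{x_t\in Q_{j,t}\}).$$

Let $\beta$ be the image under $x_t$ of the restriction of $\Pr$ to $S_{j,t}\cap\{x_t\in Q_{j,t}\}$. It has mass $a_{j,t}$ and is supported outside $K_j$. Take $Q\supset K_j$ from Lemma 3.3, and set $Q_{j,t+1}=Q_{j,t}\cap Q$. If $W\subset Q_{j,t+1}$ and $|W|\le q$, then $\operatorname{co}W\subset Q_{j,t}$, and so

$$\Pr(S_{j,t}\cap\{x_t\in\operatorname{co}W\})=\beta(\operatorname{co}W)\le a_{j,t}/8.$$

Apply Lemma 4.1 to $x_t$ and to all the triples

$$(Q_{j,t+1},\,S_{j,t},\,a_{j,t}/8),\qquad(K_j,\,S_{j,t},\,0)\qquad(j\in J).$$

Since $\Omega$ is atomless, it carries an index $\tau$ with distribution $\pi$ that is independent of $x_0,\dots,x_t$. Put $x_{t+1}=z_\tau$. Then

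$$a_{j,t+1}\le a_{j,t}/2+\eta,\qquad\Pr(S_{j,t}\setminus S_{j,t+1})\le\eta.$$

Stop at $t=\lceil\log_2k\rceil$, and let $x'=x_t$ and $Q_j=Q_{j,t}$. The probability in the statement is at most $t\eta+2^{-t}+2\eta\le C\Lambda^2/k$. Each step has added at most $Cq\ln(8q)\le C\Phi\Lambda/k$ halfspaces. □

**Lemma 4.3.** *Let $x$ be a random point and $K_j$, $j\in J$, open convex sets. There is a random point $y$ with at most $3\Phi\Lambda$ values such that*

$$\Pr(x\notin K_j,\ y\in K_j)\le C\Lambda^3/k\qquad(j\in J).$$

*Proof.* Take $x'$ and $Q_j$ from Lemma 4.2, and let $r\le C\Phi\Lambda^2/k$ bound the number of halfspaces in each $Q_j$. Since $K_j\subset Q_j$, it suffices to make $\Pr(x'\notin Q_j,\ y\in Q_j)\le C\Lambda^3/k$.

Apply Lemma 4.1 to $x'$ and the triples $(Q_j,\{x'\notin Q_j\},0)$. We obtain $z_\tau$ and $\pi_\tau$ with

$$\sum_\tau\pi_\tau\Pr(x'\notin Q_j,\ z_\tau\in Q_j)\le\eta. \tag{4.3}$$

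Split each level set of $z_\tau$, of probability $p$ say, into $\lfloor\Phi p\rfloor+1$ parts of equal probability. After adding empty parts, we have a partition of $\Omega$ into exactly $2\Phi$ cells of probability at most $1/\Phi$. Label each cell by the value of $z_\tau$ on it, and each empty cell by any point of $P$.

Draw a cell by choosing $\tau$ according to $\pi$ and then one of its $2\Phi$ cells uniformly. Make $M=\lceil2\Phi\ln k\rceil\le3\Phi\Lambda$ independent draws, obtaining cells $\Omega_t$ with labels $y_t$. Let $y(\omega)$ be the label of the first drawn cell that contains $\omega$. On the uncovered set $U$, let $y=y_1$. A given $\omega$ belongs to a drawn cell with probability $1/(2\Phi)$, so $\mathbb E\Pr(U)\le1/k$. Furthermore,

$$\Pr(x'\notin Q_j,\ y\in Q_j)\le\Pr(U)+Z_j,\qquad Z_j=\sum_{t=1}^M\Pr(\Omega_t\cap\{x'\notin Q_j\})\,1_{Q_j}(y_t).$$

Given the cells, choose $\xi_1,\dots,\xi_M$ independently as follows. For each value $a$ of $x'$, let $\xi_t=(a,y_t)$ with probability $\Phi\Pr(\Omega_t\cap\{x'=a\})$. With the remaining probability, let $\xi_t$ be a dummy symbol. Put $R_j=\{(a,b)\mid a\notin Q_j,\ b\in Q_j\}$. Then $\Phi Z_j$ is the conditional mean of $\#\{t\mid\xi_t\in R_j\}$ given the cells.

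Unconditionally, the $\xi_t$ are independent and identically distributed, and $R_j$ has probability at most $\eta/2$ by (4.3). Any $2M$ pairs involve at most $4M$ points. By Theorem 2.3(i) and (ii), the sets $R_j$ have at most $(4M+1)^{(n+1)r}$ traces on these pairs. Jensen's inequality and Lemma 2.4 give

$$\mathbb E\max_jZ_j\le\frac1\Phi\Big(\frac32M\eta+2(n+1)r\ln(4M+1)\Big)\le C\Lambda^3/k.$$

Hence $\Pr(U)+\max_jZ_j\le C\Lambda^3/k$ for some choice of the cells. □

**Lemma 4.4.** *Let $x$ be a random point, $\mathcal K$ a finite family of open convex sets, and $N\ge1$. There is a random point $y$, all of whose values have probabilities that are multiples of $1/N$, such that*

$$\Pr(x\notin K,\ y\in K)\le C\rho(N)\ln^5(2N)\qquad(K\in\mathcal K).$$

*Proof.* We first show that the bound $C\rho(N)\ln^4(2N)$ can be reached with at most $N$ values of arbitrary probabilities. Put $\rho=\rho(N)$ and

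$$k=\Big\lfloor\frac1{6(n+1)\rho\ln(2N)}\Big\rfloor.$$

If $k<2n$, the bound is at least $1$ for a suitable $C$, and a constant $y$ suffices. Otherwise $k\rho\le1$. Since $m_0\le m_1$ and $m_d\le N\rho^d$ for $d\geq1$, we have

$$\Phi(k)\le2(n+1)Nk\rho\le\frac N{3\ln(2N)}.$$

Thus $\Lambda\le\ln(2N)$ and $3\Phi\Lambda\le N$, and Lemma 4.3 gives the assertion.

Next we round the probabilities. Suppose that $y$ remains to be defined on an event of probability $a/N$, where $a\ge2$ is an integer. Initially $a=N$. Apply the assertion to the conditional probability on this event, allowing $\lfloor a/2\rfloor$ values. Since $\rho(s)\le(N/s)\rho(N)$ for $s\le N$, the contribution to each error probability is at most

$$\frac aN\,C\rho(\lfloor a/2\rfloor)\ln^4(2N)\le3C\rho(N)\ln^4(2N).$$

From each level set, remove a part of probability less than $1/N$ so that the probability of the rest is a multiple of $1/N$. Keep the definition of $y$ on the rest. The removed parts have total probability $a'/N$ with an integer $a'<a/2$, and we repeat the procedure on their union.

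After at most $\log_2N$ rounds, an event of probability $0$ or $1/N$ remains. Let $y$ be constant there. This adds at most $1/N\le\rho(N)$ to the error. □

**Theorem 4.5.** *Let $\nu$ be a Borel probability measure on $P$ and $N\ge1$. There are $y_1,\dots,y_N\in P$ such that $\alpha=\frac1N\sum_t\delta_{y_t}$ has the following properties, with $\varepsilon_N=C\rho(N)\ln^5(2N)$:*

(i) *$\alpha(K)\le\nu(K)+\varepsilon_N$ for every Borel convex set $K$;*

(ii) *$\int h\,d\alpha\ge\int h\,d\nu-\varepsilon_N\operatorname{osc}h$ for every bounded Borel quasiconvex function $h$ on $P$;*

(iii) *$|\int g\,d\alpha-\int g\,d\nu|\le\varepsilon_N$ for every function $g$ on $P$ with Lipschitz constant $1/\operatorname{diam}P$.*

*Proof.* We may assume that $\operatorname{diam}P=1$ and $P\subset[0,1]^n$. Condition (iii), and condition (i) for a given open $K$, define closed subsets of the compact set $P^N$. To obtain (iii) together with (i) for all open convex sets, it therefore suffices to treat a finite family $\mathcal K$ of such sets. Add to $\mathcal K$ the halfspaces $\{z\mid z_i<a/N\}$ and $\{z\mid z_i>a/N\}$, where $i\in[n]$ and $a\in[N-1]$.

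Let $\xi$ be a variable with distribution $\nu$ on an atomless space. By choosing one point of $P$ for each membership pattern, we obtain a random point $x$ that lies in exactly the same members of $\mathcal K$ as $\xi$. Take $y$ from Lemma 4.4, denote the bound in that lemma by $\varepsilon'$, and let $\alpha$ be the distribution of $y$. Then $\Pr(\xi\notin K,\ y\in K)\le\varepsilon'$, and so $\alpha(K)\le\nu(K)+\varepsilon'$ for $K\in\mathcal K$.

Each number $a/N$ lies strictly between the $i$th coordinates of $\xi$ and $y$ with probability at most $2\varepsilon'$. Consequently,

$$\int_\Omega\|\xi-y\|\,d\Pr\le n(1/N+2\varepsilon').$$

This gives (iii) after enlarging $C$.

Now let $K$ be any Borel convex set, and let $K_0$ be the convex hull of the points $y_t$ that lie in $K$. Apply (i) to the open $\delta$-neighborhood of the compact set $K_0$ and let $\delta\to0$. We obtain

$$\alpha(K)=\alpha(K_0)\le\nu(K_0)+\varepsilon_N\le\nu(K)+\varepsilon_N.$$

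Finally, $\int h\,d\alpha=\sup h-\int_{\inf h}^{\sup h}\alpha(L(h,<,t))\,dt$, and likewise for $\nu$. Hence (i) implies (ii). □

## 5. Lagrange duality

Let $I$ and $J$ be arbitrary index sets, and let $f$, $g_i$ and $h_j$ be real-valued functions on $P$. Let $v_N$ be the infimum in the following problem:

$$(\mathrm P_N)\qquad\begin{aligned}&\text{minimize }&&\frac1N\sum_{t=1}^Nf(x_t)\quad\text{over }x_1,\dots,x_N\in P,\\&\text{subject to }&&\sum_{t=1}^Ng_i(x_t)\le0\ \ (i\in I),\qquad\sum_{t=1}^Nh_j(x_t)\ge0\ \ (j\in J).\end{aligned}$$

For $N=1$, the constraint set is (1.1). The Lagrange dual of $(\mathrm P_N)$ has the same value for all $N$, namely

$$v_D=\sup_{\lambda,\mu}\ \inf_{x\in P}\Big\{f(x)+\sum_{i\in I}\lambda_ig_i(x)-\sum_{j\in J}\mu_jh_j(x)\Big\},$$

where $\lambda$ and $\mu$ are nonnegative and finitely supported. We use the following normalized assumptions:

(A1) $f$ and all $g_i$ have Lipschitz constant $1/\operatorname{diam}P$;

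(A2) all $h_j$ are usc and quasiconvex on $P$, and $\operatorname{osc}h_j\le1$;

(A3) there are $\bar x\in P$ and $\sigma\in(0,1]$ with $g_i(\bar x)\le-\sigma$ and $h_j(\bar x)\ge\sigma$ for all $i$ and $j$.

**Theorem 5.1.** *Under* (A1)–(A3), *for every $N\ge1$,*

$$0\le v_N-v_D\le\frac C\sigma\max_{1\le d\le n}\Big(\frac{m_d}N\Big)^{1/d}\ln^5(2N),$$

*where $C$ depends only on $n$.*

*Proof.* Averaging the Lagrangian over a feasible tuple gives $v_D\le v_N$. Also $\min_Pf\le v_D$ and $v_N\le f(\bar x)$, so the gap is at most $1$. We may therefore assume that $\theta=\varepsilon_N/\sigma\le1$.

The Borel probability measures on $P$ form a weakly compact convex set, on which the integral of the Lagrangian is affine and lower semicontinuous. By Theorem 2.2, some such measure $\nu$ satisfies

$$\sup_{\lambda,\mu}\int\Big(f+\sum_i\lambda_ig_i-\sum_j\mu_jh_j\Big)d\nu=v_D.$$

Since $v_D$ is finite, we have $\int g_i\,d\nu\le0$, $\int h_j\,d\nu\ge0$ and $\int f\,d\nu=v_D$.

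Apply Theorem 4.5 to $(1-\theta)\nu+\theta\delta_{\bar x}$. The resulting measure $\alpha$ satisfies

$$\int g_i\,d\alpha\le-\theta\sigma+\varepsilon_N=0,\qquad\int h_j\,d\alpha\ge\theta\sigma-\varepsilon_N=0,\qquad\int f\,d\alpha\le v_D+\theta+\varepsilon_N.$$

Its $N$ points are feasible, and hence $v_N-v_D\le2\varepsilon_N/\sigma$. □

For the lower bound we use a grid whose points lie on few concentric spheres, a configuration familiar from incidence geometry.

**Lemma 5.2.** *Let $1\le d\le n$ and $N\geq1$. Assume that $d=n$ or that every $d$-dimensional face of $P$ is a simplex. There is a finite set $X\subset P$ with $|X|\ge4N$ and the following property. If $\nu$ is uniform on a subset of $X$ with at least $2N$ elements, and $\alpha$ is a probability measure supported on at most $N$ points of $P$, then*

$$\varepsilon:=\max_{K\text{ convex}}\big(\alpha(K)-\nu(K)\big)\ge c\min\{1,(m_d/N)^{1/d}\}.$$

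*Proof.* Put $\ell=\lceil(4N/m_d)^{1/d}\rceil$ and $T=d\ell$. For each $d$-dimensional face $G$, choose affine coordinates $z$ on $\operatorname{aff}G$ such that

$$X_G=\{(\sqrt{a_1},\dots,\sqrt{a_d})\mid a\in[\ell]^d\}\subset\operatorname{ri}G.$$

Let $X=\bigcup_GX_G$, and let $A$ be the support of $\alpha$. Then $\nu(A)\le1/2$.

Write $|z|^2=\sum_iz_i^2$. In $\operatorname{aff}G$, consider the $(2d+1)(T+1)$ convex sets

$$\{z_i>\sqrt t\},\qquad\{z_i<-\sqrt t\},\qquad\{|z|^2<t\}\cup\{z\in A\mid|z|^2=t\}, \tag{5.1}$$

where $i\in[d]$ and $t=0,\dots,T$. Let $\psi(s)=\min\{T+1,\lceil s\rceil\}$. A point $z\in A\cap\operatorname{aff}G$ belongs to exactly

$$\sum_i\psi(z_i^2)+T+1-\psi(|z|^2)$$

of these sets. This number is at least $T+1$, since $\psi$ is subadditive on $[0,\infty)$. A point of $X_G$ belongs to $T+1$ of the sets if it lies in $A$, and to $T$ of them otherwise.

If $d=n$, summing $\alpha(K)-\nu(K)$ over (5.1) gives $(2d+1)(T+1)\varepsilon\ge1/2$, which suffices.

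Let $d<n$. Let $U$ be the union of the relative interiors of the faces of dimension greater than $d$, and let $\theta$ be the $\alpha$-measure of the union of the faces of dimension less than $d$. Recall that the open segment between two points of $P$ lies in the relative interior of the smallest face containing both.

We first bound $\theta$. Select each vertex of $P$ independently with probability $1/2$. Let $K$ be the union of $U$ and the relative interiors of those faces of dimension at most $d$ whose vertices are all selected. All faces of dimension at most $d$ are simplices, so $K$ is convex. We have $\mathbb E\nu(K)=2^{-d-1}$ and $\mathbb E\alpha(K)\ge2^{-d-1}(1-\theta)+2^{-d}\theta$. Hence $\theta\le2^{d+1}\varepsilon$.

For each formula in (5.1), intersect the set that it defines with $\operatorname{ri}G$, take the union over all $d$-dimensional faces $G$, and add $U$. The result is convex. Summing $\alpha(K)-\nu(K)$ over these sets gives

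$$(2d+1)(T+1)\varepsilon\ge(T+1)(1-\theta)-\Big(T+\frac12\Big)\ge\frac12-2^{d+1}(T+1)\varepsilon.$$

Thus $\varepsilon\ge c/\ell$. □

Problem $(\mathrm P_N)$ and the assumptions make sense on any compact convex set $D$ with more than one point. Let $\Gamma(D,N)$ be the supremum of $v_N-v_D$ over the problems on $D$ that satisfy (A1)–(A3) with $\sigma=1/2$, $I=\emptyset$ and $f$ convex. Here $v_D$ continues to denote the dual value.

**Theorem 5.3.** *For every $N\geq1$, the following estimates hold:*

(i) *$\Gamma(P,N)\ge cN^{-1/n}$ for every $n$-dimensional polytope $P$;*

(ii) *$\Gamma(P,N)\ge c\min\{1,\rho(N)\}$ if $P$ is simplicial;*

(iii) *$\Gamma(D,N)\ge1/8$ if the compact convex set $D$ is not a polytope.*

*Proof.* In cases (i) and (ii), let $D=P$ and take $X$ from Lemma 5.2, with $d=n$ or with a dimension $d$ that attains $\rho(N)$, respectively. Let $\varepsilon_0$ be the lower bound in that lemma.

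In case (iii), let $X$ consist of $4N$ extreme points of $D$. It has the same property with $\varepsilon_0=1/2$. Indeed, if $A$ is the support of $\alpha$, then the convex set $D\setminus(X\setminus A)$ has $\alpha$-measure $1$ and $\nu$-measure at most $1/2$.

Take a diameter of $D$. One of the closed halfspaces bounded by its perpendicular bisector, say $H$, contains at least $2N$ points of $X$. Let $\nu$ be uniform on $X\cap H$. Let $\bar x$ be the endpoint of the diameter outside $H$, which is an extreme point of $D$. Put $f(x)=\operatorname{dist}(x,H)/\operatorname{diam}D$. For each open convex set $K$, define

$$h_K(x)=\tfrac12\big(\nu(K)-1_K(x)\big)\quad(x\in D\setminus\{\bar x\}),\qquad h_K(\bar x)=\tfrac12. \tag{5.2}$$

The strict sublevel sets of $h_K$ are among $\emptyset$, $(K\cap D)\setminus\{\bar x\}$, $D\setminus\{\bar x\}$ and $D$. These are convex and relatively open, so (A1)–(A3) hold. Since $f\ge0$ and $\int f\,d\nu=\int h_K\,d\nu=0$, the dual value is $0$.

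Let $\alpha$ be the empirical measure of a feasible tuple, and put $\theta=\alpha(\{\bar x\})$. The inequality $\int h_K\,d\alpha\ge0$ gives $\alpha(K)\le\nu(K)+2\theta$. As in the proof of Theorem 4.5, this extends to all convex sets. Hence $2\theta\ge\varepsilon_0$, and $\int f\,d\alpha\ge\theta f(\bar x)=\theta/2\ge\varepsilon_0/4$. □

*Remark* 5.4. Quasiconvexity of $f$ cannot replace (A1). Let $B$ be a closed ball in the interior of $P$, $\nu$ the uniform measure on its boundary, and $\bar x$ a vertex of $P$. Take $f=1_{P\setminus B}$ and the constraints (5.2). The dual value is $0$. For a feasible $\alpha$, the interior of $B$ together with the atoms of $\alpha$ on its boundary is a convex set of $\nu$-measure $0$. Thus $\alpha(B)\le2\alpha(\{\bar x\})\le2(1-\alpha(B))$, and $v_N\ge1/3$ for all $N$.

*Remark* 5.5. We have not determined whether a logarithmic factor is necessary in Theorem 5.1, or whether Theorem 5.3(ii) holds with a uniform constant for all polytopes.

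## 6. A theorem of the alternative

We return to the system $\{h_j(x)\ge0\mid j\in J\}$ without averaging. In this section $P$ is fixed, and $o(1)$ refers to $k\to\infty$.

**Theorem 6.1.** *Let $\gamma>0$, and let $k$ be sufficiently large in terms of $P$ and $\gamma$. For every family $(h_j)_{j\in J}$ of usc quasiconvex functions on $\mathbb R^n$, at least one of the following holds:*

(i) *some subsystem of at most $k$ constraints $h_j(x)\ge0$ has no solution in $P$;*

(ii) *there are $y_1,\dots,y_N\in P$, where $N=\lceil k^n\ln^{5n}k\rceil$, such that*

$$\frac1N\#\{t\mid h_j(y_t)<0\}\le(n-1+\gamma)\frac{\ln k}k\qquad(j\in J).$$

*Proof.* Let $K_j=L(h_j,<,0)$. Each inequality in (ii) defines a closed subset of $P^N$, so we may assume that $J$ is finite. Put $p=(n-1+\gamma/2)(\ln k)/k$.

Suppose that some probability measure $\nu$ on $P$ has $\nu(K_j)\le p$ for all $j$. Since $P$ is fixed, $\rho(N)=O(N^{-1/n})$, and so $\varepsilon_N=O(1/k)$. Then (ii) follows from Theorem 4.5.

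Otherwise, apply Theorem 2.2 to the finite matrix of membership patterns. It gives a probability vector $\mu$ on $J$ with $\mu\{j\mid x\in K_j\}\ge p$ for all $x\in P$. Draw $s=\lceil k\ln^3k\rceil$ sets independently according to $\mu$, and put $\delta=1/\ln k$.

A basic point depends on at most $n$ of the draws. By Chernoff's inequality for the other draws, it lies in fewer than $(1-\delta)p(s-n)$ drawn sets with probability at most

$$\exp\big(-\delta^2p(s-n)/2\big)\le\exp(-c\ln^2k).$$

There are at most $\Phi(s)=k^{n+o(1)}$ bases. Hence, for some outcome, every basic point lies in a fraction at least $p'=(1-\delta)(1-n/s)p$ of the drawn sets.

Now select drawn sets greedily, as in [16]. At each step, some set covers a fraction at least $p'$ of the uncovered basic points. After $\lceil\ln(p\Phi(s))/p'\rceil$ steps, at most $1/p$ basic points remain, and we cover these one at a time. The number of sets used is at most

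$$\frac{(n-1+o(1))\ln k}{p}<k.$$

By Lemma 3.1, they cover $P$. Thus (i) holds. □

To prove sharpness we use the fact that a grid is the complement of few convex sets, see [13, 15]. On its layers we place the standard random set systems with a large integrality gap.

**Theorem 6.2.** *Let $\gamma>0$ and let $k$ be sufficiently large. For each of the following properties, there is a finite system of real-valued convex functions $h_j$ that has the property and in which any subsystem of at most $k$ constraints $h_j(x)\geq0$ has a solution in $P$:*

(i) *every probability measure on $P$ gives some $L(h_j,<,0)$ a mass of at least $(n-1-\gamma)(\ln k)/k$;*

(ii) *every probability measure supported on at most $ck^n/\ln^{n+1}k$ points of $P$ gives some $L(h_j,<,0)$ a mass greater than $n(\ln k)/k$.*

*Proof.* A nonempty proper open convex subset of $\mathbb R^n$ equals $L(h,<,0)$, where $h$ is its signed distance function, which is convex. It therefore suffices to construct open convex sets.

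Let $\ell\geq1$ be an integer and $\kappa>0$. Let $X$ consist of the points $x\ge0$ with $x_i+\kappa x_i^2\in\{0,\dots,2\ell\}$ for all $i$. Its layer

$$X_t=\Big\{x\in X\ \Big|\ \sum_i(x_i+\kappa x_i^2)=t\Big\}$$

lies on a sphere, and approaches the hyperplane $\sum_ix_i=t$ as $\kappa\to0$. Hence, for small $\kappa$, each subset $S$ of a layer satisfies $X\cap\operatorname{co}S=S$. A small open neighborhood $K_S$ of $\operatorname{co}S$ is then convex and satisfies $X\cap K_S=S$. After a homothety, we may assume that $X\subset P$.

Call $X_{\ell+1},\dots,X_{2\ell}$ the main layers. Each has at least $M=\lceil\ell^{n-1}/(n-1)!\rceil$ points. The complement of $X$ is a union of $n(2\ell+2)$ open slabs and halfspaces. Add the set $K_{X_t}$ for each layer that is not a main layer. We obtain a family $\mathcal B$ of at most $6n\ell$ open convex sets whose union is the complement of the main layers.

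(i) Fix an integer $a\ge3$, and put $u=\lceil\ln^2M\rceil$ and $w=\lfloor(a-2)\ln M\rfloor$. In a main layer, label the points independently by uniformly random $u$-element subsets of $[au]$. For $b\in[au]$, let $S_b$ be the set of points whose label contains $b$.

For large $\ell$, a label misses a given $w$-element set with probability at least

$$\Big(1-\frac w{(a-1)u}\Big)^u\ge\exp\Big(-\frac w{a-1}-1\Big)\ge e^{-1}M^{-1+1/(a-1)}.$$

Here we used $\ln(1-t)\ge-t-t^2$ for $0\le t\le1/2$. The probability that some $w$ of the sets $S_b$ cover the layer is therefore at most $(au)^w\exp(-M^{1/(a-1)}/e)$, which tends to $0$. Fix labels for which no such cover exists, in every main layer.

Take $\mathcal B$ together with all the nonempty sets $K_{S_b}$. A cover of $P$ needs more than $\ell w$ members. Let $\ell$ be the least integer with $\ell w\ge k$. Then

$$\ell=(1+o(1))\frac k{(a-2)(n-1)\ln k}.$$

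Give weight $1$ to the members of $\mathcal B$ and weight $1/u$ to each $K_{S_b}$. Every point is covered with weight at least $1$, and the total weight is at most $(a+6n)\ell$. Hence each probability measure gives some member a mass of at least

$$\frac1{(a+6n)\ell}=(1+o(1))\,\frac{a-2}{a+6n}\,\frac{(n-1)\ln k}k.$$

It remains to choose $a$ large in terms of $\gamma$ and $n$.

(ii) Put $\ell=\lfloor k/(9n^2\ln k)\rfloor$ and $b=\lfloor\ell M/(2k)\rfloor$. Since $n\ge2$, we have $b\to\infty$ and $\ell b\ge ck^n/\ln^{n+1}k$. Take $\mathcal B$ together with all $K_S$, where $S$ is a nonempty subset of a main layer with $|S|\le b$.

Any $k$ members contain at most $\ell M/2$ points of the main layers, so they do not cover $P$. On the other hand, a set $A$ of at most $\ell b$ points is covered by $\mathcal B$ and by

$$\sum_{t=\ell+1}^{2\ell}\big\lceil|A\cap X_t|/b\big\rceil\le2\ell$$

further members. A probability measure on $A$ therefore gives some member a mass of at least $1/(8n\ell)>n(\ln k)/k$. □
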